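# Differentially Private Learning of Linear Markov Chains: The Square-Root Gain from Long Trajectories Can Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

When each user holds $T$ i.i.d. samples from a common distribution, or a long trajectory of an ergodic finite Markov chain, the leading cost of user-level privacy shrinks by a factor of about $\sqrt T$. We show that almost none of this gain need survive in linear-Gaussian chains with an unknown initial distribution and no mixing assumption.

The chain has $d$ unknown coefficients and noise variance $\sigma^2$. The learner sees $N$ trajectories and is scored by its excess log loss on a new one. Let $w=\min\{T,d\}$. Without privacy the risk is $\tilde O(d/N)$, and under user-level $\varepsilon$-differential privacy it is $\tilde O(wd/(\varepsilon N))$. Our main result is that, for every fixed $\gamma>0$, every user-level $(\varepsilon,\delta)$-private learner has worst-case risk
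$$\Omega\big(w\min\{1,\ d/(\varepsilon Nw^{\gamma})\}\big).$$
This holds for large $w$, $1/w\le\varepsilon\le1$, $\delta\le(\varepsilon/w)^4$ and $T/\sigma^2\ge d^{C(\gamma)}$. It applies already to linear regression in which each user draws i.i.d. inputs from a distribution of their own. In contrast, we show that finite chains keep the $\sqrt T$ gain under the same loss, even without mixing.

## 1. Introduction

A sequence model is trained on the trajectories of some users and then run on the trajectory of a new one. User-level differential privacy (DP) [10] asks that the released model depend little on any single training trajectory.

A recurring finding is that longer records make this requirement cheaper. If all users draw $T$ i.i.d. samples from one distribution, the main privacy term in the number of users falls by a factor of about $\sqrt T$. This was shown for specific tasks [15, 12] and then through a general reduction [13]. Gupta, Guzmán and Ullah [14] found the same gain for the transition matrix of an ergodic finite ("tabular") Markov chain with arbitrary initial distributions, once each trajectory covers the state space.

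Large sequence models leave this setting in two ways. One trajectory explores little of the state space, and parameters are shared between states. The simplest model with both properties is a linear chain, whose next observation is $\langle\theta,\phi_t\rangle$ plus Gaussian noise. Without privacy, neither property hurts prediction: all $NT$ observations count. The likelihood score is also a martingale, which suggests that a user's influence should still scale as $\sqrt T$. We therefore ask:

> *Does the $\sqrt T$ gain of user-level privacy extend from tabular chains to linear chains with an arbitrary initial distribution?*

The answer is no. In the worst case the gain is smaller than any fixed power of $T$, up to logarithmic factors.

| | Upper bound | Lower bound |
|---|---|---|
| Linear, no privacy | $\tilde O\big(\frac{d}{\alpha T}\big)$ (Theorem 1) | |
| Tabular, user-level $(\varepsilon,\delta)$-DP | $\tilde O\big(\frac{d}{\alpha\varepsilon\sqrt T}\big)$ (Theorem 2) | |
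| Linear, user-level pure or approximate DP | $\tilde O\big(\frac{d}{\alpha\varepsilon}\big)$ (Theorem 1) | $\Omega\big(\frac{d}{\alpha\varepsilon T^{\gamma}}\big)$ (Theorem 3) |

*Table 1: Number of users for excess log loss $\alpha$ per step, when $T\le d$. For a tabular chain on $S$ states, $d=S^2$. The lower bound is for fixed $\gamma>0$ and small enough $\alpha$, under the hypotheses of Theorem 3.*

**Our contributions.**

- **A nearly tight lower bound for linear chains.** When $T/\sigma^2$ is a large enough polynomial in $d$, and for the privacy parameters in the abstract, we determine the private minimax risk up to $w^\gamma$ and logarithmic factors. For example, take unit noise and $T=d^{C}$. Private training on $d^{1-\gamma}/\varepsilon$ users then improves the worst-case risk by at most a logarithmic factor over using no training data.
- **Tabular chains without mixing.** We obtain the $\sqrt T$ gain in prediction for every transition matrix and initial distribution. Lack of mixing alone therefore does not explain the lower bound.
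- **Fingerprinting along commutators.** Fingerprinting bounds a private output's information about directions in which the data are noisy. We transfer such bounds to commutators of those directions, where the noise is smaller by an arbitrary polynomial factor (Theorem 5).

### 1.1 Overview of techniques

**What a predictor needs to know.** Suppose that the training data determine all but $k$ linear combinations of a new user's $\rho$ mean responses. The unknown part lies in a $k$-dimensional subspace of $\mathbb R^\rho$. A predictor that knows this subspace pays for $k$ dimensions, while one that cannot locate it may pay for all $\rho$. The subspace depends on the distribution of the inputs, which has many more parameters than $\theta$.

**Hiding the subspace.** We encode the subspace in the corner block of an unknown block-triangular matrix, and users observe that matrix with noise. The noise that enters the last block column directly must be tiny, since otherwise the responses would reveal the missing part of $\theta$. Direct fingerprinting is then useless. We insert intermediate layers whose noise decreases geometrically. Fingerprinting shows that each block just above the diagonal can be perturbed cheaply, and a palindromic product of these perturbations spreads out the corner block.

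**Recursion.** This construction turns $k$ unpredictable responses into $Rk$ unpredictable responses, and it withstands almost $R$ times as many users. We iterate it $O(1/\gamma)$ times, starting from an instance that is hard by group privacy.

### 1.2 Related Work

Our starting point is [14], which measures row-wise estimation error under coverage and mixing conditions. The reduction of [13] requires a common distribution for all examples, so it does not apply here. Sopa, Avella-Medina and Rush [18] give user-level private estimation and inference procedures for longitudinal linear regression.

With one example per user, means and regression vectors can be estimated privately in the geometry of an unknown covariance without learning that covariance [3, 16]. Our results show that the unknown geometry does become an obstacle when one tries to benefit from long records.

The closest lower bounds we know are those of Aliakbarpour et al. [1] for private metalearning, where a released summary is adapted by a new user. Their problems need on the order of $\sqrt d/\varepsilon$ users for constant error. Ours needs $d^{1-\gamma}/\varepsilon$.

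Lemma A.2 is a form of the fingerprinting and score-attack arguments [5, 7]. Similar bounds on Fisher information under approximate DP appear in [6]. Obtaining smoothness from commutators is the idea behind Hörmander's theorem, although we use no result from that theory. Our upper bounds combine standard tools: progressive mixtures [20], $\rho$-estimation [2], and private selection [17, 4].

### 1.3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathrm{vol}$ for Lebesgue measure. For a set $\mathcal L$, let $\mathcal L^{+\nu}=\{z:\mathrm{dist}(z,\mathcal L)\le\nu\}$. All mechanisms and families of sets are measurable. The notation $\tilde O$ hides logarithmic factors in all parameters.

**Problem formulation.** Let $\theta\in\mathbb R^d$ satisfy $\|\theta\|\le1$. Each user independently draws inputs $\Phi=(\phi_1,\dots,\phi_T)^\top$, with $\|\phi_t\|\le1$, from an unknown law $\mu$. The responses are
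$$y_t=\langle\theta,\phi_t\rangle+\sigma\xi_t,\qquad \xi_t\ \text{i.i.d. } \mathcal N(0,1).$$
Equivalently, the user runs the linear-Gaussian Markov chain with state $(\phi_{t+1},\dots,\phi_T,0,\dots,0;\,y_t)$. Its transition matrix is known except for $d$ entries of one row, and $\mu$ is its initial distribution.

A learner maps $N$ trajectories to a *predictor*, which is a conditional law $q(\cdot\mid\Phi)$ on $\mathbb R^T$. Its risk on a fresh user is
$$\mathbb E\ \mathrm{KL}\big(\mathcal N(\Phi\theta,\sigma^2I)\,\big\|\,q(\cdot\mid\Phi)\big).$$
A predictor may adapt to the fresh user's earlier responses in any way. For example, point predictions $\hat y_t(\Phi,y_{<t})$ define a predictor with risk $\sum_t\mathbb E(\hat y_t-\langle\theta,\phi_t\rangle)^2/(2\sigma^2)$. Our lower bound therefore also covers squared error.

For a tabular chain, the risk is the expected KL divergence from the law of $X_{1:T}$ given $X_0$ to the predictor.

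**Definition (Differential privacy [10]).** A mechanism $\mathcal M$ is user-level $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$$
for all events $E$ and all datasets $D,D'$ that differ in one user's record. We always take $0<\varepsilon\le1$.

## 2. Learning Linear and Tabular Chains under User-Level Privacy

Write $w=\min\{T,d\}$ and $\ell=\log\big(eN(1+T/\sigma^2)\big)$.

**Theorem 1.** *For linear chains, the following risks are achievable uniformly over $\theta$ and $\mu$:*

1. *$O(1+w\log(1+T/\sigma^2))$ with no training data;*
2. *$O(d\ell/N)$ without privacy;*
3. *$O(wd\ell^2/(\varepsilon N))$ under user-level $\varepsilon$-DP.*

**Theorem 2.** *Let $S\ge2$ and $0<\delta<1$, and put $v=\min\{T\lceil\log_2S\rceil,S^2\}$. There is a user-level $(\varepsilon,\delta)$-DP learner whose risk, for every chain on $S$ states and every initial distribution, is*
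$$O\left(\frac{S^2\sqrt{v\log(e/\delta)}\ \log^2(NTS)}{\varepsilon N}\right).$$

**Proof sketch.** For a linear chain, private selection finds a parameter that fits all but an $\tilde O(d/(\varepsilon N))$ fraction of users. The remaining users learn from scratch, at cost $\tilde O(w)$ each.

A tabular likelihood factors over one-dimensional parameters, and a trajectory involves at most $v$ of them. We select each parameter separately, and composition costs only $\sqrt v$. The full proofs are in Appendix B. ∎

## 3. A Lower Bound for Linear Chains under User-Level Privacy

**Theorem 3.** *For every $\gamma\in(0,1)$ there are constants $c,C>0$ with the following property. Suppose that*
$$w=\min\{T,d\}\ge C,\qquad T/\sigma^2\ge d^{C},\qquad 1/w\le\varepsilon\le1,\qquad \delta\le(\varepsilon/w)^4 .$$
*Then, for every $N$ and every user-level $(\varepsilon,\delta)$-DP learner, there are $\theta$ and $\mu$ on which its risk is at least*
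$$c\,w\,\min\Big\{1,\ \frac{d}{\varepsilon N w^{\gamma}}\Big\}.$$
*The law $\mu$ can be chosen so that each user draws an input distribution and then draws $\phi_1,\dots,\phi_T$ i.i.d. from it.*

**Reduction and proof sketch.** We pass through a problem about lists. A *$(k,p)$-ensemble* consists of:

- a hidden random variable $h$;
- a vector $\theta(h)\in\mathbb R^p$;
- a conditional law, given $h$, of a *design* $B\in\mathbb R^{k\times p}$ whose first $k$ columns form $I_k$.

Given $h$, users are independent. A user at noise level $\nu$ holds $(B,\ B\theta+\nu\xi)$, where $\xi\sim\mathcal N(0,I_k)$.

From now on $R$ is an integer tending to infinity. An event is *overwhelming* if it fails with probability $O(R^{-A})$ for every $A$.

**Theorem 4.** *For every integer $j\ge0$ there is an integer $a=a_j\ge2$ such that the following holds for every fixed integer $b\ge1$. For all large $R$ there is a $(k,p)$-ensemble, with $k=R^{j+3}$ and $p=O_{j,b}(k)$, that has two properties.*

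1. *The bounds $\|\theta\|\le R^a$ and $\|B\|\le R^a$ hold with overwhelming probability.*
2. *Let $\nu=R^{-b}$, $n_j=(R/\log R)^j/\varepsilon$, $N\le\min\{n_j,R^b\}$ and $\delta\le(\varepsilon/k)^4$. Let $Q$ be the output of an $(\varepsilon,\delta)$-DP mechanism on $N$ users at noise level $\nu$. Suppose that sets $\mathcal L(Q,B)\subseteq\mathbb R^k$ always satisfy $\mathrm{vol}(\mathcal L^{+\nu})\le R^{-ak}$. Then a fresh design $B$ satisfies*
$$\mathbb P\big(B\theta\in\mathcal L(Q,B)\big)=o(1),$$
*uniformly in $N,\varepsilon,\delta$, the mechanism and the sets.*

It is essential that $a$ does not depend on $b$. The noise can therefore be far below the scale at which $B\theta$ is unpredictable. A predictor with small risk would give a list of small volume, so Theorem 3 follows.

Theorem 4 is proved by induction on $j$. At the next level, the mean responses are approximately $-HB\theta$, where $H$ is a tall matrix that is erased from the design. Section 4 shows that a small list for $-HB\theta$ yields a small list for $B\theta$. The full proofs are in Appendix D.

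## 4. Triangular Gaussian Models under Differential Privacy

**Problem formulation.** Fix integers $a\ge2$, $j\ge0$ and $L\ge3$. Let
$$k=R^{j+3},\qquad \rho=Rk,\qquad k\le p=O(k),\qquad K=R^{2a}\rho^2 .$$
Define layer sizes $m_0=\rho$, $m_s=2^{L-s}k$ for $1\le s<L$, and $m_L=p$.

Let $x$ be a block upper-triangular matrix with these block sizes and with identity blocks on the diagonal. The entries of the blocks above the diagonal are i.i.d. $\mathcal N(0,1/k)$. A *draw from $x$* is the matrix
$$F=(F_0,\dots,F_L)=\big(I_\rho,\ R^{-1}W_1,\ \dots,\ R^{-L}W_L\big)\,x,\tag{1}$$
where the $W_s\in\mathbb R^{\rho\times m_s}$ are independent standard Gaussian matrices. Note that $F_0=I_\rho$.

Fix $B\in\mathbb R^{k\times p}$ whose first $k$ columns form $I_k$ and which satisfies $\|B\|\le R^a$. Let $H$ be the first $k$ columns of $F_L$. The *masked draw* is
$$F^B=(F_1,\dots,F_{L-1},\ F_L-HB).$$

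**Theorem 5.** *Let $\varepsilon N\le k/R^2$ and $\delta\le(\varepsilon/\rho)^4$. Let $Q$ be the output of an $(\varepsilon,\delta)$-DP mechanism on $N$ independent draws from $x$, and let $F$ be a further draw. Suppose that sets $\mathcal L(Q,F^B)\subseteq\mathbb R^\rho$ have volume at most $K^{-10\rho}$. Then, with probability $1-o(1)$,*
$$\mathrm{vol}\{y\in\mathbb R^k:\ \|y\|\le K,\ -Hy\in\mathcal L(Q,F^B)\}\le K^{-k}.\tag{2}$$
*The error term is uniform in $B,N,\varepsilon,\delta$, the mechanism and the sets.*

**Proof sketch.** Consider the move $x\mapsto(I+\Delta)x$, where $\Delta$ is Gaussian and supported on block $(s,s+1)$. Privacy bounds the Fisher information along this move. It follows that, for any set chosen from $Q$, the true $x$ is unlikely to be a point of the set from which the move stays inside with probability below $e^{-o(k^2)}$.

This property composes over a bounded number of moves. The sequence $s=0,1,\dots,L-1,\dots,1,0$ produces a Gaussian perturbation of $H$ that is invisible in $F^B$. After that perturbation, (2) fails with probability $e^{-\Omega(k^2)}$ from every starting point. The full proof is in Appendix C. ∎

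## 5. Conclusion and Open Problems

Tabular chains keep the $\sqrt T$ gain in prediction without mixing. Linear chains at high signal-to-noise ratio can lose almost all of it. Three questions remain.

- **The factor $w^\gamma$.** Can it be replaced by a polylogarithmic factor?
- **Moderate signal-to-noise ratio.** Our construction needs $T/\sigma^2\ge d^{C(\gamma)}$ and ill-conditioned inputs. The rate for smaller ratios is open.
- **Mixing.** In our hard chains the inputs remember the initial state for the whole trajectory. How does the rate depend on the mixing time when they do not?

## Appendix A. Auxiliary Lemmas and Results

Let $\chi(p,q)=\int(p-q)^2/(p+q)$. This divergence is convex in $q$ and lies between $\int(\sqrt p-\sqrt q)^2$ and $2$.

**Lemma A.1 (Private selection).** *Let $\{p_\theta\}_{\theta\in\Theta}$ be a finite family of densities whose ratios are known, positive and finite. There is an $\varepsilon$-DP rule which, given $N$ samples $Z_u$ from $p_{\theta^*}$ with $\theta^*\in\Theta$, satisfies*
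$$\mathbb E\,\chi(p_{\theta^*},p_{\hat\theta})\le\frac{48\log|\Theta|}{\varepsilon N}.$$
*A record at which all ratios equal $1$ has no effect on the rule.*

*Proof.* Put $f_{\theta,\theta'}=(p_{\theta'}-p_\theta)/(p_{\theta'}+p_\theta)$ and $s(\theta)=\max_{\theta'}\sum_uf_{\theta,\theta'}(Z_u)$. The score $s$ has sensitivity $2$, so sampling $\hat\theta\propto e^{-\varepsilon s(\theta)/4}$ is $\varepsilon$-DP [17]. The Gibbs variational principle gives
$$\mathbb Es(\hat\theta)\le\mathbb Es(\theta^*)+4\log|\Theta|/\varepsilon.$$

Write $\chi_\theta=\chi(p_{\theta^*},p_\theta)$ and $f=f_{\theta,\theta^*}$. Then $|f|\le1$, $\mathbb Ef=\chi_\theta/2$ and $\mathbb Ef^2\le\chi_\theta$. Hence $\mathbb Ee^{-f/4}\le e^{-\chi_\theta/16}$. It follows that
$$M=\max_\theta\Big(N\chi_\theta/4-\sum_uf_{\theta,\theta^*}(Z_u)\Big)$$
satisfies $\mathbb EM\le4\log|\Theta|$. Finally, $s(\theta^*)\le M$ and $N\chi_{\hat\theta}/4\le s(\hat\theta)+M$. Combining these bounds proves the lemma. ∎

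**Lemma A.2 (Information in a private output).** *Let $Q$ be the output of an $(\varepsilon,\delta)$-DP mechanism on $N$ independent records. Let $S_u$ be a centered vector-valued function of record $u$. Suppose its covariance is at most $\lambda I$ and $\mathbb E\|S_u\|^4\le M^2$. Then*
$$\mathbb E\Big\|\mathbb E\Big[\sum_uS_u\,\Big|\,Q\Big]\Big\|^2\le4N^2\big(\varepsilon^2\lambda+\sqrt\delta\,M\big).$$

*Proof.* Fix $u$. Put $\varphi(Q)=\mathbb E[S_u\mid Q]$, $f=\mathbb E\|\varphi\|^2$ and $Z=\langle\varphi(Q),S_u\rangle$. Let $p$ be the joint density of $(Q,S_u)$ and $p'$ the product of its marginals. Resampling record $u$ shows that $(p-e^\varepsilon p')_+$ and $(p'-e^\varepsilon p)_+$ each have mass at most $\delta$. Also,
$$|p-p'|\le2\varepsilon p'+(p-e^\varepsilon p')_++(p'-e^\varepsilon p)_+ .$$

We have $\int Zp=f$, $\int Zp'=0$ and $\int|Z|p'\le\sqrt{\lambda f}$. Under either law, $\mathbb EZ^2\le M^2$ by the Jensen and Cauchy–Schwarz inequalities. Therefore $f\le2\varepsilon\sqrt{\lambda f}+2\sqrt\delta M$, and so $f\le4\varepsilon^2\lambda+4\sqrt\delta M$. The triangle inequality in $L^2$ finishes the proof. ∎

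**Lemma A.3 (Points of low density).** *Let $\psi$ and $\nabla\psi$ be square integrable on $\mathbb R^m$. Let $\mathcal A\subseteq\mathbb R^m$ and $\eta,\kappa>0$. With $\xi$ standard Gaussian, define*
$$\mathcal A_{\rm low}=\{z\in\mathcal A:\ \mathbb P(z+\eta\xi\in\mathcal A)<e^{-\kappa}\}.$$
*Then*
$$\int_{\mathcal A_{\rm low}}\psi^2\le2e^{-\kappa/2}\|\psi\|_2^2+\frac{2\eta^2}{\kappa}\|\nabla\psi\|_2^2 .$$

*Proof.* Let $P$ be convolution with the law of $\eta\xi$. Its Fourier multiplier is $e^{-\eta^2\|\zeta\|^2/2}$. Let $E$ be multiplication by the indicator of $\mathcal A_{\rm low}$.

The operator $EPE$ has a symmetric nonnegative kernel whose row integrals are at most $e^{-\kappa}$. By Schur's test, $\|EP^{1/2}\|^2=\|EPE\|\le e^{-\kappa}$.

Split $\psi=\psi_1+\psi_2$, where $\psi_1$ keeps the frequencies with $\eta^2\|\zeta\|^2\le\kappa$. Then
$$\|E\psi_1\|_2\le e^{-\kappa/2}\|P^{-1/2}\psi_1\|_2\le e^{-\kappa/4}\|\psi\|_2,\qquad \|\psi_2\|_2^2\le\eta^2\|\nabla\psi\|_2^2/\kappa.$$
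The claim follows from $\|E\psi\|_2^2\le2\|E\psi_1\|_2^2+2\|\psi_2\|_2^2$. ∎

**Lemma A.4 (Most singular values are large).** *Take $r\le k$ independent Gaussian vectors in a space of dimension at least $2k$. Let them have arbitrary means and covariances $t_i^2I$, with $t_i\ge t$. Let $r'\ge1$ be an integer. Except with probability $(ke^{-k})^{r'}$, the matrix with these columns has at least $r-2r'$ singular values that are at least $t\sqrt{r'}/5$.*

*Proof.* Each vector lies within $t\sqrt k/5$ of a fixed subspace of dimension at most $k$ with probability at most $(e/25)^{k/2}\le e^{-k}$. To see this, project onto $k$ dimensions orthogonal to the subspace, and multiply the maximum density by the volume of the ball.

Repeatedly delete a column that lies within $t\sqrt k/5$ of the span of the other remaining columns. A given sequence of $r'$ deletions is possible with probability at most $e^{-kr'}$. Indeed, expose the undeleted columns first, and then the deleted ones in reverse order. There are at most $k^{r'}$ such sequences.

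Suppose that fewer than $r'$ columns are deleted. For the surviving matrix, the sum of the inverse squared singular values equals the sum of the inverse squared distances from each column to the span of the others. This is the negative second moment identity [19]. The sum is thus at most $25/t^2$, so at most $r'$ singular values are below $t\sqrt{r'}/5$. ∎

**Lemma A.5 (Preimages of small sets).** *Let $K\ge4$ and $\rho\ge k$. Suppose $M\in\mathbb R^{m\times k}$ has at least $3k/4$ singular values that are at least $1/K$. Fix $\bar H\in\mathbb R^{\rho\times k}$ and a set $\mathcal L\subseteq\mathbb R^\rho$ of volume at most $K^{-10\rho}$. For a standard Gaussian $G\in\mathbb R^{\rho\times m}$, let*
$$\mathcal Y=\{y:\ \|y\|\le K,\ (\bar H+GM)y\in\mathcal L\}.$$
*Then $\mathbb P(\mathrm{vol}\,\mathcal Y>K^{-k})\le e^{-k^2/4}$.*

*Proof.* Put $r=\lceil k/4\rceil$ and $t=K^{-6}$. Call $(y_1,\dots,y_r)$ *admissible* if each $My_i$ has distance at least $t$ from the span of $My_1,\dots,My_{i-1}$.

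After that span is projected out, $M$ still has at least $k/2$ singular values of size at least $1/K$. So the points $y_i$ in the ball of radius $K$ that violate the condition have volume at most $(2K)^kt^{k/2}\le K^{-k}/2$. If $\mathrm{vol}\,\mathcal Y>K^{-k}$, the admissible tuples in $\mathcal Y^r$ therefore have volume at least $(K^{-k}/2)^r$.

Now fix an admissible tuple. Given the earlier images, $GMy_i$ is Gaussian with covariance at least $t^2I$. Hence the tuple lies in $\mathcal Y^r$ with probability at most $(t^{-\rho}\,\mathrm{vol}\,\mathcal L)^r\le K^{-4\rho r}$. By Markov's inequality, the probability in question is at most
$$\big[(2K)^k\cdot2K^k\cdot K^{-4\rho}\big]^r\le e^{-kr}.\qquad∎$$

## Appendix B. Proofs of Section 2

### B.1 Proof of Theorem 1

**No training data.** Let $q_0(\cdot\mid\Phi)=\mathcal N(0,\sigma^2I+\Phi\Phi^\top)$, the mixture under the prior $\mathcal N(0,I)$. For any design with $n$ rows of norm at most $1$, the Gaussian KL formula gives
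$$\mathrm{KL}\big(\mathcal N(\Phi\theta,\sigma^2I)\,\|\,q_0\big)\le\tfrac12+\tfrac12\min\{n,d\}\log(1+n/\sigma^2).\tag{3}$$
Taking $n=T$ proves part 1.

**No privacy.** Apply (3) to $N+1$ stacked users. By the chain rule, the expected left side is the sum of the risks of the posterior predictives based on $0,1,\dots,N$ users. Choosing one of these uniformly at random proves part 2.

**Pure privacy.** Let $\Theta$ be a net of the unit ball with radius $\min\{1,\sigma/\sqrt{N^3T}\}$ and $\log|\Theta|=O(d\ell)$. The likelihood ratios do not involve $\mu$, so Lemma A.1 applies.

Put $u=\|\Phi(\hat\theta-\theta)\|/\sigma$. Given $\Phi$, the divergence $\chi$ between the two response laws is at least $2(1-e^{-u^2/8})$. Rounding $\theta$ to the net changes the law of the data by at most $1/N$ in total variation, and it changes $u$ by at most $1/N$. Consequently,
$$\mathbb E\min\{1,u^2\}=O\big(d\ell/(\varepsilon N)\big).$$

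Output the predictor $(1-\frac1{2N})\mathcal N(\Phi\hat\theta,\sigma^2I)+\frac1{2N}q_0$. Given $\Phi$, its KL divergence is at most $u^2/2+1/N$. By (3), it is also $O(w\ell)$. It is therefore at most $1/N+O(w\ell)\min\{1,u^2\}$, which proves part 3. ∎

### B.2 Proof of Theorem 2

Represent each row of the transition matrix by a balanced binary tree of coin flips. There are $S(S-1)$ coins, and any trajectory uses at most $v$ distinct coins. Let $M=6NT\lceil\log_2S\rceil$ and $\Theta=\{1/M,\dots,(M-1)/M\}$.

For each coin $i$, apply Lemma A.1 to the family in which only that coin's bias varies over $\Theta$. Use the privacy parameter
$$\varepsilon_0=\frac{\varepsilon}{4\sqrt{v\log(e/\delta)}}.$$
The likelihood ratios depend only on the outcomes of coin $i$. Let $\pi_i$ put mass $1-\frac1{2N}$ on the selected bias and spread the rest uniformly over $\Theta$. Output the mixture of chains under $\bigotimes_i\pi_i$.

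**Privacy guarantee.** Replacing one user affects at most $2v$ of these independent selections. Advanced composition [11] gives $(\varepsilon',\delta)$-DP with
$$\varepsilon'=\varepsilon_0\sqrt{4v\log(1/\delta)}+2v\varepsilon_0(e^{\varepsilon_0}-1)\le\varepsilon.$$

**Utility guarantee.** First suppose that all true biases lie in $\Theta$. Let $p$ be the law of a trajectory, and let $q^{(i)}$ be the law obtained by mixing only coin $i$ under $\pi_i$. The likelihood factors over coins, so the loss equals $\sum_i\mathrm{KL}(p\|q^{(i)})$.

We have $p/q^{(i)}\le2NM$. For all $t\ge0$,
$$t\log t-t+1\le(4+3\log_+t)\frac{(t-1)^2}{t+1},$$
as one checks separately for $t\le3$ and $t\ge3$. Thus $\mathrm{KL}(p\|q^{(i)})=O(\log(NM))\,\chi(p,q^{(i)})$. By Lemma A.1 and convexity, its expectation is $O(\log^2(NM)/(\varepsilon_0N))$. Summing over coins gives the stated bound.

For a general chain, round each bias to $\Theta$ so that neither outcome's probability falls below $1-3/M$ times its value. The rounded trajectory law satisfies $p'\ge(1-\frac1{2N})p$. Expectations of nonnegative functions of the data under $p$ are therefore at most twice those under $p'$.

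Writing $p'$ as a mixture with component $p$ also gives, for every $q$,
$$\big(1-\tfrac1{2N}\big)\mathrm{KL}(p\|q)\le\mathrm{KL}(p'\|q)+h\big(\tfrac1{2N}\big),$$
where $h$ is the binary entropy. The bound for $p'$ therefore transfers to $p$. ∎

## Appendix C. Proofs of Section 4

We prove Theorem 5. The constants $c,C$ below may depend on $a,j,L$ and the bound on $p/k$, but not on $R$.

Condition on the matrices $W_s$ of the further draw, so that $F$ is a function of $x$. Let $\mathcal A(Q)$ be the set of matrices $x$ for which (2) fails. We must show that $\mathbb P(x\in\mathcal A(Q))=o(1)$.

For $0\le s<L$, *move $s$* is the random map $x\mapsto(I+\Delta)x$. The only nonzero block of $\Delta$ is block $(s,s+1)$, which equals $\eta_sGB_s$ for a fresh standard Gaussian matrix $G$. Here $B_s=I$ for $s\le L-2$, $B_{L-1}=B$, and
$$\eta_0=\frac1\rho,\qquad \eta_s=\frac1{\sqrt k\,\log R}\quad(1\le s\le L-2),\qquad \eta_{L-1}=\frac{R^{-a}}{\rho}.$$

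**Step 1: Fisher information along a move.** The laws of the draws are mutually absolutely continuous. Their densities and first derivatives in $x$ are dominated by an integrable function, locally uniformly in $x$. Hence $(Q,x)$ has a positive joint density $f$ that is continuously differentiable in $x$. The gradient of $\log f$ is the prior score plus the conditional expectation of the data score given $(Q,x)$.

For a matrix $Z$, let $[ZB_s]$ denote $ZB_s$ placed in block $(s,s+1)$. Define
$$J_s=\mathbb E\,\big\|\nabla_Z\log f\big(Q,(I+[ZB_s])x\big)\big|_{Z=0}\big\|_F^2 .$$
The matrix $Z$ has at most $Cm_sk\le\rho^2$ entries.

We first bound the prior score. One entry of $Z$ perturbs a row of $x$ in layer $s$ along a vector $u$. This vector is independent of that row, is supported on layers after $s$, and satisfies $\mathbb E\|u\|^2\le C\|B_s\|^2$. The corresponding score has second moment $k\,\mathbb E\|u\|^2$. So the prior contributes at most $C\|B_s\|^2m_sk^2$.

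For the data score, put $W_0=I_\rho$. In the coordinates of (1), the perturbation adds $R\,W_sZB_s$ to $W_{s+1}$. The score of one draw is therefore
$$S=R\,W_s^\top W_{s+1}B_s^\top .$$
Its covariance is at most $\lambda I$, with $\lambda=R^2\rho\|B_s\|^2$.

The entries of $S$ are Gaussian polynomials of degree at most two. By hypercontractivity [8], their $L^4$ norms are at most three times their $L^2$ norms. Thus $(\mathbb E\|S\|_F^4)^{1/2}\le9\lambda\rho^2$. Apply Lemma A.2 conditionally on $x$, using $\sqrt\delta\le\varepsilon^2/\rho^2$. The data contribute at most
$$C(\varepsilon N)^2\lambda\le C\|B_s\|^2k^3/R.$$

We conclude that $J_s\le C\|B_s\|^2m_sk^2$. By the choice of $\eta_s$,
$$\eta_s^2J_s\le Ck^2/\log^2R\qquad\text{for every }s.\tag{4}$$

**Step 2: Composing moves.** Put $\kappa=k^2/\log R$. We claim that, for every family of sets $\mathcal B(Q)$ and every $s$,
$$\mathbb P\Big(x\in\mathcal B(Q),\ \text{and move }s\text{ takes }x\text{ into }\mathcal B(Q)\text{ with probability}<e^{-\kappa}\Big)=O\Big(\frac1{\log R}\Big).\tag{5}$$

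Every $x$ can be written uniquely as $(I+[ZB_s])x^\circ$, where block $(s,s+1)$ of $x^\circ$ vanishes. For $s=L-1$, only the first $k$ columns of that block are required to vanish. This change of variables has unit Jacobian, and move $s$ acts as $Z\mapsto Z+\eta_sG$.

Apply Lemma A.3 to $\psi=\sqrt f$ as a function of $Z$, and integrate over $(Q,x^\circ)$. The probability in (5) is then at most $2e^{-\kappa/2}+\eta_s^2J_s/(2\kappa)$. So (4) proves the claim.

Now consider $n=2L-1$ independent moves in the order $0,1,\dots,L-1,\dots,1,0$. Set $\mathcal A_n=\mathcal A(Q)$. Let $\mathcal A_{i-1}$ be the set of points that the $i$-th of these moves takes into $\mathcal A_i$ with probability at least $e^{-\kappa}$. Applying (5) to each $\mathcal A_i$ gives
$$\mathbb P(x\in\mathcal A(Q))\le\mathbb P(x\in\mathcal A_0)+o(1).$$

From a point of $\mathcal A_0$, the whole sequence ends in $\mathcal A(Q)$ with probability at least $e^{-n\kappa}=e^{-o(k^2)}$. We will show that this probability is at most $e^{-ck^2}$ for every $Q$ and every starting point. Then $\mathcal A_0$ is empty for large $R$, and the theorem follows.

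**Step 3: The product of the moves.** The sequence maps $x$ to $g_0x$, where $g_{L-1}=I+\Delta_{L-1}$ and
$$g_s=(I+\Delta_s')\,g_{s+1}\,(I+\Delta_s)=g_{s+1}+\Delta_s+\Delta_s'g_{s+1}.$$
Thus $g_s$ and $g_{s+1}$ differ only in block row $s$.

From here on, identify each $\Delta$ with its nonzero block. To the right of the diagonal, block row $s$ of $g_s$ has the form $(V_s,\ Y_sB)$, where $V_s$ covers layers $s+1,\dots,L-1$. The matrix $V_{L-1}$ is empty, $Y_{L-1}=\eta_{L-1}G$, and
$$V_s=(\Delta_s+\Delta'_s,\ \ \Delta'_sV_{s+1}),\qquad Y_s=\Delta'_sY_{s+1}.$$

For $1\le s<L$, let $\Pi_s$ be the orthogonal projection onto the complement of the column space of $V_s$. Its rank is at least $m_s-\sum_{s<t<L}m_t=2k$. Put $M_s=\Pi_sY_s$.

Fix $s\le L-2$. The matrices $\Delta'_s+\Delta_s$ and $D=\Delta'_s-\Delta_s$ are independent. Condition on
$$g_{s+1},\qquad \Delta'_s+\Delta_s,\qquad D(I-\Pi_{s+1}).$$
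This fixes $V_s$, because $\Pi_{s+1}V_{s+1}=0$. It reveals nothing about the Gaussian matrix $D\Pi_{s+1}$. Under this conditioning,
$$Y_s=(\text{a fixed matrix})+\frac{\eta_s}{\sqrt2}\,G\,M_{s+1},\tag{6}$$
where $G$ is standard Gaussian.

Let $r'=\lfloor k/(8L)\rfloor$. By Lemma A.4, except with probability $e^{-ck^2}$, the matrix $M_{L-1}$ has at least $k-2r'$ singular values of size at least $c\sqrt k\,\eta_{L-1}$.

Suppose that $1\le s\le L-2$ and that $M_{s+1}$ has $r$ singular values of size at least $t$, with right singular vectors $u_1,\dots,u_r$. By (6), the vectors $M_su_i$ are conditionally independent isotropic Gaussians in the range of $\Pi_s$. Their standard deviations are at least $\eta_st/\sqrt2$. By Lemma A.4, except with probability $e^{-ck^2}$, the matrix $M_s$ has at least $r-2r'$ singular values of size at least $ct/\log R$.

By induction, except with probability $e^{-ck^2}$, the matrix $M_1$ has at least $3k/4$ singular values of size at least
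$$c\sqrt k\,(c/\log R)^{L-2}\,\eta_{L-1}\ \ge\ \eta_{L-1}.$$

**Step 4: The corner block.** Assume this event, and condition as in (6) with $s=0$. The last block row of $x$ is $(0,\dots,0,I)$. Hence $g_0x$ is fixed except for a term $GMB$ added to block $(0,L)$, where $M=\eta_0M_1/\sqrt2$.

By (1), this term adds $GMB$ to $F_L$ and leaves $F_1,\dots,F_{L-1}$ unchanged. The first $k$ columns of $B$ form $I_k$, so it adds $GM$ to $H$. It therefore leaves $F_L-HB$ unchanged. In particular, the set $\mathcal L(Q,F^B)$ does not depend on $G$.

The matrix $M$ has at least $3k/4$ singular values of size at least $R^{-a}\rho^{-2}/\sqrt2\ge1/K$. Lemma A.5, applied to $-\mathcal L$, shows that $g_0x\in\mathcal A(Q)$ has conditional probability at most $e^{-k^2/4}$. Together with Step 3, this gives the bound required in Step 2. ∎

## Appendix D. Proofs of Section 3

### D.1 Proof of Theorem 4

**Base case.** For $j=0$, let $\theta$ be uniform on $[0,1]^k$, let $B=I_k$, and take $a_0=2$. Here $N\le1/\varepsilon$. Compare the mechanism's input with a fixed dataset. Group privacy gives
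$$\mathbb P(\theta\in\mathcal L)\le e^{\varepsilon N}\big(R^{-2k}+N\delta\big)=o(1).$$

**Construction of the next ensemble.** Assume the theorem at level $j$. Write $a=a_j$, $k=R^{j+3}$, $\rho=Rk$ and $K=R^{2a}\rho^2$. Set
$$a_{j+1}=10(2a+2j+8),$$
so that $R^{a_{j+1}}=K^{10}$. Given $b$, set
$$b'=b+j+5,\qquad L=2b+a+j+6,\qquad\nu=R^{-b},\qquad\nu'=R^{-b'}.$$
Call the level-$j$ ensemble for $b'$ the *inner* ensemble, and let $p$ be its dimension.

The new hidden variable consists of $R$ independent copies of the inner ensemble and $R$ independent matrices $x^{(i)}$ as in Section 4. Let $\theta^{(i)}$ be the vector of copy $i$. Define
$$v^{(i)}=(x^{(i)})^{-1}(0,\dots,0,\theta^{(i)}),\qquad \vartheta=\Big(\sum_iv_0^{(i)};\ \big(v_1^{(i)},\dots,v_L^{(i)}\big)_{i\le R}\Big).$$
The new parameter is $\vartheta$. Its dimension is $\rho+R\cdot O(k)=O(\rho)$. Note that $v_L^{(i)}=\theta^{(i)}$.

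A new design $A$ is generated as follows.

1. For each $i$, take a draw $F^{(i)}$ from $x^{(i)}$.
2. Choose $\iota$ uniformly from $\{1,\dots,R\}$, and draw a design $B$ from inner copy $\iota$. Let $H$ be the first $k$ columns of $F_L^{(\iota)}$.
3. Concatenate $I_\rho$ with the matrices $(F_1^{(i)},\dots,F_L^{(i)})$ for all $i$. Then replace $F_L^{(\iota)}$ by $F_L^{(\iota)}-HB$.

By (1), $F^{(i)}v^{(i)}=R^{-L}W_L^{(i)}\theta^{(i)}$. Therefore
$$A\vartheta=-H\,B\theta^{(\iota)}+e,\qquad e=R^{-L}\sum_iW_L^{(i)}\theta^{(i)}.\tag{7}$$

**Norm bounds.** A standard Gaussian matrix whose larger dimension is $n$ has norm at most $3\sqrt n$, except with probability $2e^{-cn}$ [9]. So, with overwhelming probability, the blocks of $x^{(i)}$ have norm $O(\sqrt R)$ in block row $0$ and $O(1)$ elsewhere. Block row $0$ occurs at most once in each term of the finite Neumann series, so $\|(x^{(i)})^{-1}\|=O(\sqrt R)$.

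It follows that, with overwhelming probability,
$$\|\vartheta\|\le R^{a+2},\qquad\|F^{(i)}\|\le\rho,\qquad\|A\|\le2\rho R^a,\qquad\|e\|\le R^{-2b-1}.$$
This proves property 1. These bounds hold simultaneously for all $N+1\le R^b+1$ users with probability $1-o(1)$. They also give $\|H\|\nu'\le\nu/2$ and $\|e\|\le\nu/2$.

**An idealized experiment.** Give each training user an inner record $(B,z)$, where $z=B\theta^{(\iota)}+\nu'\xi$. Replace the user's response vector by
$$-Hz+\zeta,\qquad\zeta\sim\mathcal N\big(0,\ \nu^2I-\nu'^2HH^\top\big),$$
taking $\zeta=0$ if $\|H\|>\rho$.

When the norm bounds hold, this only removes the shift $e$ in (7). The joint law of all hidden variables, designs and response vectors therefore changes in total variation by at most
$$NR^{-2b-1}/\nu+o(1)=o(1).$$
We work in this experiment from now on. Each training record is now a randomized function of that user's index $\iota$, inner record and draws $F^{(1)},\dots,F^{(R)}$.

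Let $\mathcal L(Q,A)$ be sets with $\mathrm{vol}(\mathcal L^{+\nu})\le K^{-10\rho}$. Below, $\iota,B,H,A$ refer to the fresh user. Define
$$\mathcal Y=\{y\in\mathbb R^k:\ \|y\|\le R^{2a},\ \mathrm{dist}(-Hy,\mathcal L(Q,A))\le\nu/2\}.$$
When the norm bounds hold, we have
$$A\vartheta\in\mathcal L\ \Longrightarrow\ B\theta^{(\iota)}\in\mathcal Y,\qquad\text{and}\qquad \mathcal Y^{+\nu'}\subseteq\{y:\ \|y\|\le K,\ -Hy\in\mathcal L^{+\nu}\}.\tag{8}$$

**The set $\mathcal Y$ is small.** Condition on the following variables:

- the fresh index $\iota$ and the fresh inner design $B$;
- all inner hidden variables;
- the matrices $x^{(i)}$ and their fresh draws, for $i\ne\iota$.

They are independent of $x^{(\iota)}$ and its draws, and $\|B\|\le R^a$ with probability $1-o(1)$.

Under this conditioning, $Q$ is the output of an $(\varepsilon,\delta)$-DP mechanism on the $N$ training draws from $x^{(\iota)}$. The design $A$ depends on the fresh draw from $x^{(\iota)}$ only through its masked version. Moreover, $\varepsilon N\le R^{j+1}=k/R^2$.

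Theorem 5 and (8) now show that, with probability $1-o(1)$,
$$\mathrm{vol}(\mathcal Y^{+\nu'})\le K^{-k}\le R^{-ak}.$$
Replace $\mathcal Y$ by the empty set whenever this bound fails.

**The set $\mathcal Y$ misses $B\theta^{(\iota)}$.** Now condition only on the indices of all users. The number of training users with index $\iota$ has mean $N/R\le n_j/\log R$. So it is at most $\min\{n_j,R^{b'}\}$ with probability $1-o(1)$.

Consider the following mechanism on the inner records of those users. It samples all the $x^{(i)}$, the other inner copies and all remaining randomness itself. It builds the idealized records and runs the given mechanism. It outputs $Q$ together with the fresh user's draws $F^{(1)},\dots,F^{(R)}$.

Each inner record affects only one constructed record, so this mechanism is $(\varepsilon,\delta)$-DP. The set $\mathcal Y$ is a function of its output and the fresh inner design $B$. By the induction hypothesis, $\mathbb P(B\theta^{(\iota)}\in\mathcal Y)=o(1)$.

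Together with (8), this proves property 2 at level $j+1$. ∎

### D.2 Proof of Theorem 3

**Parameters.** Let $j=\lceil3/\gamma\rceil$, $a=a_j$, $b=a+2j+6$. Let $R$ be the largest integer with
$$k=R^{j+3}\le\frac{w}{16\log w},$$
and put $\nu=R^{-b}$. Take the ensemble of Theorem 4. Since $3/(j+3)<\gamma$ and $\varepsilon\ge1/w$, for large $w$ we have
$$p\le w,\qquad k\log R\ge c_1w,\qquad \frac{2w^{1-\gamma}}{\varepsilon}\le\frac{n_j}{\log R},\qquad n_j\le R^b,$$
where $c_1>0$ depends only on $\gamma$. Put $m=\lfloor d/w\rfloor$ and
$$\beta=\min\Big\{1,\ \frac{mn_j}{N\log R}\Big\}\ \ge\ \min\Big\{1,\ \frac d{\varepsilon Nw^\gamma}\Big\}.$$

**The instance.** Place $m$ independent copies of the ensemble on disjoint sets of coordinates. Let
$$\lambda=\frac{\sigma}{\nu\sqrt T},\qquad\lambda_1=\frac1{R^a\sqrt m},\qquad\lambda_2=\frac{\lambda}{\lambda_1}.$$
Since $R,m\le d$, the assumption $T/\sigma^2\ge d^C$ gives $\lambda_2\le R^{-a}$ once $C\ge4a+2b+1$.

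Set $\theta=\lambda_1(\theta^{(1)},\dots,\theta^{(m)})$, padded with zeros. Any $\theta^{(i)}$ of norm above $R^a$ is replaced by zero.

With probability $1-\beta$, a user has zero inputs. Otherwise the user is *active*: it picks a copy uniformly and draws a design $B$ from that copy. Its inputs are $\lambda_2$ times $T$ i.i.d. uniformly chosen rows of $B$, placed on the coordinates of that copy. If $\|B\|>R^a$, its inputs are zero. All norm constraints of Section 1.3 hold.

**Simulating the learner.** Condition on the fresh user being active in copy $i$, and on the assignment of training users to copies. The number of training users in copy $i$ has mean at most $n_j/\log R$. So it is at most $n_j$ with probability $1-o(1)$. In that case, truncation affects this copy or its users with probability $o(1)$.

From an ensemble record $(B,z)$ we can simulate a trajectory. Each coordinate of $\lambda z$ is Gaussian with the correct mean and variance $\sigma^2/T$. By sufficiency of the sample mean, it can be converted into $T$ independent Gaussian responses with that mean and variance $\sigma^2$. We use as many of these responses as the sampled rows require.

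The other copies are simulated internally. The learner thus becomes an $(\varepsilon,\delta)$-DP mechanism on the ensemble users of copy $i$. We include the fresh user's row indices in its output $Q$.

**From a predictor to a list.** Since $T/k\ge16\log w$, a Chernoff bound shows that the fresh user sees each row at least $T/(2k)$ times with probability $1-o(1)$. Assume this event, and use the empty list otherwise.

Average the responses to each row and divide by $\lambda$. The result is a Gaussian vector with mean $y=B\theta^{(i)}$ and covariance at most $2k\nu^2I$. It lies within $r=2\sqrt2\,k\nu$ of $y$ with probability at least $3/4$.

Let $\tilde q$ be the law of the same statistic under the predictor, and define
$$\mathcal L(Q,B)=\{y'\in\mathbb R^k:\ \tilde q(\mathrm{Ball}(y',r))\ge R^{-2k}\}.$$
Every $y'\in\mathcal L^{+\nu}$ satisfies $\tilde q(\mathrm{Ball}(y',2r))\ge R^{-2k}$. By Fubini's theorem and Markov's inequality, for large $R$,
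$$\mathrm{vol}(\mathcal L^{+\nu})\le R^{2k}(4r)^k\le R^{(j+6-b)k}\le R^{-ak}.$$
Theorem 4 therefore shows that $y\notin\mathcal L$ with probability $1-o(1)$. On that event, the data-processing inequality shows that the predictor's KL divergence is at least
$$\tfrac34\cdot2k\log R-\log2\ \ge\ k\log R\ \ge\ c_1w .$$

The fresh user is active with probability $\beta$, and KL divergence is nonnegative. So for $w\ge C$, the risk averaged over the hidden variables is at least $c_1w\beta/2$. Some value of the hidden variables attains this bound, and it determines the required $\theta$ and $\mu$. ∎
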